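# A Short Proof of the Linear Convergence of the Pshenichnyi Method of Linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Wiest and Polak on the linear convergence of function values in the Pshenichnyi minimax algorithm. The theorem assumes continuous and bounded second derivatives, a bounded initial level set containing a single stationary point, and positive curvature of the Lagrangian on a subspace for every multiplier at that point. It assumes neither convexity nor strict complementary slackness. The proof rests on one Taylor expansion of the Lagrangian and one passage to a subsequence. It yields the original bounds on the convergence ratio for both exact and Armijo step sizes. The same argument recovers the Wiest–Polak theorem for strongly convex functions composed with linear maps, which does assume strict complementary slackness.

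## 1. Introduction

Consider the minimax problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{1\le j\le p}f^j(x),\tag{1}$$

with smooth functions $f^j:\mathbb R^n\to\mathbb R$. The method of Pshenichnyi (Ref. 1) linearizes each $f^j$ at the current point $x$, adds a quadratic term, and minimizes the maximum of the resulting models. This produces a search direction and a predicted decrease, $-\theta(x)$.

Wiest and Polak (Ref. 2; see also Ref. 3) obtained an explicit bound on the convergence ratio of the values $\psi(x_i)$, allowing nonconvex functions, nonunique multipliers and failure of strict complementary slackness. When every $f^j$ is strongly convex, such a bound is textbook material (Ref. 4). Later work on degenerate problems includes the error bounds of Hager and Gowda (Ref. 5) and Anitescu's proof of R-linear convergence for an exact penalty method under quadratic growth and a constraint qualification (Ref. 6). Drusvyatskiy and Lewis (Ref. 7) derive linear convergence of the prox-linear method from an error bound. In the nonconvex case their rate is of a worse order than the convex rate, which they recover under tilt stability. Li, Meng and Yang (Ref. 8) study the Kurdyka–Łojasiewicz exponent and modulus of max functions by second-order variational analysis. We know of no proof of the Wiest–Polak bound, under its original hypotheses, other than theirs.

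The difficulty is to compare $-\theta(x)$ with the gap $\psi(x)-\min\psi$. In Ref. 2, the displacement from the solution is split into two orthogonal components, and a matrix-valued Taylor remainder is estimated in terms of them. The remainder is then shown to be negligible by deriving two separate growth estimates for $\psi$ and choosing between them according to the ratio of the components. This takes three lemmas and an appendix. The proof also calls on a minimax theorem, upper semicontinuity of the multiplier map, and an earlier global convergence theorem.

In this paper the comparison is made directly, with no decomposition and no growth estimates. If it failed along a sequence, a single inequality, (11) below, would show both that the Lagrangian has too little curvature in the limiting direction and that this direction lies in the subspace where curvature is assumed. Beyond elementary analysis, the only result we quote is the first-order optimality condition.

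The ingredients have earlier sources. The use of $\theta$ as an intermediary and the step size estimate (Lemma 3.1) follow Ref. 2. Bounding a gap by completing a square goes back to Polyak (Ref. 9), and is applied to weighted sums of strongly convex $f^j$ in, for example, Ref. 10. Taking a limit of normalized displacements is the classical way to prove second-order sufficient conditions (Ref. 11). Our contribution is to combine the last two devices in Lemma 3.2.

Section 2 describes the algorithm. Section 3 proves the main theorem of Ref. 2, and Section 4 deduces its Armijo version. Section 5 treats composite problems and is not needed for the main theorem.

## 2. The Pshenichnyi Algorithm

Fix $\gamma_1,\dots,\gamma_p>0$, let $\gamma_{\min}$ be the smallest of them, and define

$$\phi^j(h\mid x)\triangleq f^j(x)+\langle\nabla f^j(x),h\rangle+\tfrac12\gamma_j\|h\|^2,\tag{2}$$

$$\theta(x)\triangleq\min_{h\in\mathbb R^n}\max_j\phi^j(h\mid x)-\psi(x).\tag{3}$$

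By strong convexity, the minimum in (3) is attained at a unique point $h(x)$.

**Algorithm 2.1:**

*Data:* $x_0\in\mathbb R^n$; $i=0$.

*Step 1:* Find the direction $h(x_i)$.

*Step 2:* Choose $\lambda_i\in\arg\min_{\lambda\in\mathbb R}\psi(x_i+\lambda h(x_i))$.

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih(x_i)$, increase $i$ by one, and return to Step 1. ∎

Let $\Sigma$ be the unit simplex in $\mathbb R^p$. For $\mu\in\Sigma$, write $f_\mu\triangleq\sum_j\mu^jf^j$ for the Lagrangian, and put $\gamma(\mu)\triangleq\sum_j\mu^j\gamma_j$. The set of *multipliers* at $x$ is

$$U(x)\triangleq\{\mu\in\Sigma\mid \nabla f_\mu(x)=0,\ f_\mu(x)=\psi(x)\}.\tag{4}$$

The second condition says that $\mu^j>0$ only if $f^j(x)=\psi(x)$. We call $x$ *stationary* if $U(x)\neq\emptyset$. The standard first-order condition reads as follows.

**Theorem 2.1:** (Ref. 4) *Every minimizer of a maximum of finitely many continuously differentiable functions on $\mathbb R^n$ is stationary.* ∎

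We measure the violation of the conditions in (4) by

$$\Delta(x,\mu)\triangleq\big[\psi(x)-f_\mu(x)\big]+\frac{\|\nabla f_\mu(x)\|^2}{2\gamma(\mu)}.\tag{5}$$

This function is continuous, both of its terms are nonnegative, and it vanishes exactly when $\mu\in U(x)$.

Theorem 2.1, applied to the minimization in (3), supplies a vector $\mu\in\Sigma$ with

$$\gamma(\mu)h(x)=-\nabla f_\mu(x),\qquad \sum_j\mu^j\phi^j(h(x)\mid x)=\psi(x)+\theta(x).\tag{6}$$

Choose any such vector and call it $\mu(x)$. Substituting the first equation into the second gives

$$-\theta(x)=\Delta(x,\mu(x))\ge0.\tag{7}$$

## 3. Linear Convergence with Exact Line Searches

**Hypothesis 3.1:**

(i) Each $f^j$ is twice continuously differentiable.

(ii) The level set $S\triangleq\{x\mid\psi(x)\le\psi(x_0)\}$ is bounded and contains exactly one stationary point, $\hat x$.

(iii) There is $M<\infty$ with $\|\nabla^2f^j(x)\|\le M$ for all $x$ and $j$. ∎

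Since $S$ is compact, Theorem 2.1 shows that $\hat x$ is the unique minimizer of $\psi$. Write $\hat\psi$ for the minimum value, and define

$$J\triangleq\{j\mid \mu^j>0\text{ for some }\mu\in U(\hat x)\},\qquad B\triangleq\operatorname{span}\{\nabla f^j(\hat x)\mid j\in J\},\qquad \Gamma\triangleq\max_{\mu\in U(\hat x)}\gamma(\mu).$$

**Hypothesis 3.2:**

(i) There is $m>0$ such that, for all $\mu\in U(\hat x)$ and $d\in B^\perp$,

$$\langle d,\nabla^2f_\mu(\hat x)d\rangle\ge m\|d\|^2.\tag{8}$$

(ii) $m\le\gamma_j\le M$ for all $j$. ∎

These are the hypotheses of Ref. 2, with equality permitted in all the bounds. We state the two lemmas with only the assumptions they use, so that they can serve again in Section 5. The first compares the actual decrease with the predicted one.

**Lemma 3.1:** *Let the $f^j$ be twice continuously differentiable, let $h=h(x)$, and suppose that $M\ge\gamma_{\min}$ satisfies $\langle h,\nabla^2f^j(z)h\rangle\le M\|h\|^2$ for all $z$ and $j$. Then*

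$$\psi(x+\lambda h)\le\psi(x)+\lambda\theta(x)\qquad\text{for }0\le\lambda\le\gamma_{\min}/M.\tag{9}$$

**Proof:** For each $j$ we have $\lambda M\le\gamma_j$ and $\lambda\le1$. Hence, by Taylor's theorem,

$$\begin{aligned}f^j(x+\lambda h)&\le f^j(x)+\lambda\langle\nabla f^j(x),h\rangle+\tfrac12\lambda^2M\|h\|^2\\&\le(1-\lambda)f^j(x)+\lambda\phi^j(h\mid x)\le\psi(x)+\lambda\theta(x).\qquad∎\end{aligned}$$

The second lemma compares the predicted decrease with the gap. In this section and the next, it is used with $V=\mathbb R^n$.

**Lemma 3.2:** *Let the $f^j$ be twice continuously differentiable, let $\hat x$ be stationary, and let $V\subset\mathbb R^n$ be a subspace. Suppose that $0<m\le\gamma_{\min}$ and that (8) holds for all $\mu\in U(\hat x)$ and $d\in B^\perp\cap V$. If $0<\rho<m/\Gamma$, then, for all $x\in\hat x+V$ sufficiently near $\hat x$,*

$$-\theta(x)\ge\rho\,[\psi(x)-\psi(\hat x)].\tag{10}$$

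**Proof:** Normalize so that $\hat x=0$ and $\psi(0)=0$, and fix $a$ with $\rho\Gamma<a<m$. If the claim fails, then by (7) there are points $y_k\to0$ in $V$ such that, with $\mu_k=\mu(y_k)$,

$$0\le\Delta(y_k,\mu_k)<\rho\,\psi(y_k).$$

In particular $\psi(y_k)>0$, so $y_k=t_kd_k$ with $t_k>0$ and $\|d_k\|=1$. Pass to a subsequence along which $d_k\to d\in V$ and $\mu_k\to\mu$. Then $\Delta(0,\mu)=0$, so $\mu\in U(0)$.

Expanding $f_{\mu_k}$ about $y_k$ gives

$$0\ge f_{\mu_k}(0)=f_{\mu_k}(y_k)-\langle\nabla f_{\mu_k}(y_k),y_k\rangle+\tfrac12c_kt_k^2,$$

where $c_k=\langle d_k,\nabla^2f_{\mu_k}(\xi_k)d_k\rangle$ for some $\xi_k\in[0,y_k]$. Thus $c_k\to\langle d,\nabla^2f_\mu(0)d\rangle$. Using $\langle v,y\rangle\le\|v\|^2/(2a)+a\|y\|^2/2$, and then $a\le\gamma(\mu_k)$, we obtain

$$\begin{aligned}\psi(y_k)&\le\big[\psi(y_k)-f_{\mu_k}(y_k)\big]+\frac{\|\nabla f_{\mu_k}(y_k)\|^2}{2a}+\tfrac12(a-c_k)t_k^2\\&\le\frac{\gamma(\mu_k)}{a}\,\Delta(y_k,\mu_k)+\tfrac12(a-c_k)t_k^2.\end{aligned}$$

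Therefore

$$\Big(1-\frac{\rho\,\gamma(\mu_k)}{a}\Big)\,\psi(y_k)\le\tfrac12(a-c_k)\,t_k^2.\tag{11}$$

The factor in parentheses on the left has a positive limit, because $\rho\gamma(\mu)\le\rho\Gamma<a$. This has two consequences.

First, $c_k<a$ for large $k$, and so $\langle d,\nabla^2f_\mu(0)d\rangle\le a<m$.

Second, $\psi(y_k)=O(t_k^2)$. For $j\in J$ we have $f^j(0)=0$ and $f^j(y_k)\le\psi(y_k)$. Dividing by $t_k$ and taking limits gives $\langle\nabla f^j(0),d\rangle\le0$. But $\sum_{j\in J}\nu^j\langle\nabla f^j(0),d\rangle=0$ for every $\nu\in U(0)$, and each $j\in J$ has $\nu^j>0$ for some such $\nu$. Hence all these inner products vanish, that is, $d\in B^\perp$.

Together, the two consequences contradict (8). ∎

**Theorem 3.1:** (Theorem 3.2 of Ref. 2) *Under Hypotheses 3.1 and 3.2, let $\{x_i\}$ be generated by Algorithm 2.1. Then (a) $x_i\to\hat x$, and (b) either $x_i=\hat x$ for all large $i$, or*

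$$\limsup_{i\to\infty}\frac{\psi(x_{i+1})-\hat\psi}{\psi(x_i)-\hat\psi}\le1-\frac mM\,\frac{\gamma_{\min}}{\Gamma}.\tag{12}$$

**Proof:** By Lemma 3.1, with $\kappa=\gamma_{\min}/M$,

$$\psi(x_{i+1})\le\psi(x_i)+\kappa\,\theta(x_i)\qquad\text{for all }i.\tag{13}$$

(a) By (13), the iterates remain in $S$ and $\sum_i|\theta(x_i)|<\infty$. By (7), every accumulation point of $(x_i,\mu(x_i))$ in the compact set $S\times\Sigma$ is then a zero of $\Delta$. Its first component is stationary, and so equals $\hat x$. Hence $x_i\to\hat x$.

(b) If some iterate equals the unique minimizer $\hat x$, then so do all later ones. Otherwise $\psi(x_i)>\hat\psi$ for all $i$. For $0<\rho<m/\Gamma$, part (a), (13) and Lemma 3.2 give

$$\psi(x_{i+1})-\hat\psi\le(1-\kappa\rho)\,[\psi(x_i)-\hat\psi]$$

for all large $i$. Letting $\rho\uparrow m/\Gamma$ bounds the limit superior by $1-\kappa m/\Gamma$. ∎

**Remark 3.1:** The index set $J$ is the one defined in equation (14) of Ref. 2 and used in its appendix. It cannot be enlarged to all indices active at $\hat x$. To see this, take $f^1(u,v)=\frac12(u^2+9v^2)$, $f^{2,3}(u,v)=-u\pm v$, $\gamma_j=9$ and $x_0=(9,1)$. At $x=s(9,\pm1)$ with $s>0$, one finds $h(x)=-s(1,\pm1)$, and the next iterate is $0.8s(9,\mp1)$. The convergence ratio is thus $0.64$. Yet the gradients active at $\hat x=0$ span $\mathbb R^2$. With the enlarged index set, (8) would be vacuous, and taking $m$ and $M$ close to $9$ would violate (12).

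## 4. Linear Convergence with Armijo Step Sizes

Fix $\alpha,\beta\in(0,1)$. The implementable version of the algorithm studied in Ref. 2 replaces Step 2 by a rule of Armijo type (Ref. 12).

*Step 2′:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\psi(x_i+\lambda h(x_i))\le\psi(x_i)+\alpha\lambda\,\theta(x_i).\tag{14}$$

**Theorem 4.1:** (Theorem 4.1 of Ref. 2) *Under Hypotheses 3.1 and 3.2, let $\{x_i\}$ be generated by Algorithm 2.1 with Step 2′. Then (a) $x_i\to\hat x$, and (b) either $x_i=\hat x$ for all large $i$, or*

$$\limsup_{i\to\infty}\frac{\psi(x_{i+1})-\hat\psi}{\psi(x_i)-\hat\psi}\le1-\alpha\beta\,\frac mM\,\frac{\gamma_{\min}}{\Gamma}.\tag{15}$$

**Proof:** By Lemma 3.1, every $\lambda\in(0,\gamma_{\min}/M]$ passes the test (14), so $\lambda_i\ge\beta\gamma_{\min}/M$. Hence (13) holds with $\kappa=\alpha\beta\gamma_{\min}/M$. The proof of Theorem 3.1 used no other property of the iterates. ∎

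## 5. Linear Convergence for Composite Problems

Now let $\gamma_j=\gamma$ for all $j$, and let

$$f^j(x)=g^j(A_jx),\tag{16}$$

where each $A_j$ is a matrix with $n$ columns. The set $G$ of minimizers of $\psi$ may be unbounded. Following Ref. 2, we show that the search directions eventually lie in a fixed subspace. Lemmas 3.1 and 3.2 then apply as they stand.

**Hypothesis 5.1:**

(i) Each $g^j$ is twice continuously differentiable, and there are constants $0<l\le L$ with $lI\preceq\nabla^2g^j(z)\preceq LI$ for all $z$ and $j$.

(ii) Strict complementary slackness holds on $G$: for $\hat x\in G$ and $\mu\in U(\hat x)$, we have $\mu^j>0$ if and only if $f^j(\hat x)=\psi(\hat x)$. ∎

Let $R\triangleq\sum_j\operatorname{Range}(A_j^T)$. The function $\psi$ dominates the average of the $f^j$, which is strongly convex on every translate of $R$. Hence the level sets of $\psi$ meet each such translate in compact sets. Since $\psi$ is invariant under translations by $R^\perp$, it follows that $G\ne\emptyset$. Moreover, every stationary point $x$ lies in $G$: if $\mu\in U(x)$, convexity gives $\psi\ge f_\mu\ge f_\mu(x)=\psi(x)$.

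**Proposition 5.1:** *Under Hypothesis 5.1, (a) there is a vector $\hat\mu$ such that $U(\hat x)=\{\hat\mu\}$ for all $\hat x\in G$, and (b) for all $x$ in some open set $W\supset G$,*

$$h(x)\in V\triangleq\sum_{j:\ \hat\mu^j>0}\operatorname{Range}(A_j^T).$$

**Proof:** (a) Let $\hat x,x'\in G$ and $\mu\in U(\hat x)$. The convex function $f_\mu$ has minimum value $\hat\psi$, and $f_\mu(x')\le\psi(x')=\hat\psi$. So $x'$ also minimizes $f_\mu$, and $\mu\in U(x')$. Thus $U(\cdot)$ is constant on $G$.

By Hypothesis 5.1(ii), all members of $U(\hat x)$ have the same support. Suppose there were two. The equations in (4) are affine in $\mu$, so following the line through the two members to its last point in $\Sigma$ would give a multiplier with smaller support, a contradiction.

(b) Let $x\to\hat x\in G$. Bounding the maximum in (3) below by the $\hat\mu$-weighted average gives $-\theta(x)\le\Delta(x,\hat\mu)$. Together with (5)–(7), this yields

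$$\tfrac12\gamma\|h(x)\|^2\le-\theta(x)\le\Delta(x,\hat\mu)\to0.$$

If $\hat\mu^j=0$, it follows that $\phi^j(h(x)\mid x)\to f^j(\hat x)<\hat\psi$, whereas the largest model value, $\psi(x)+\theta(x)$, tends to $\hat\psi$. For $x$ near $\hat x$, the second equation in (6) therefore forces $\mu^j(x)=0$. The first equation then gives $h(x)\in V$. ∎

The matrix $H\triangleq\sum_j\hat\mu^jA_j^TA_j$ has range $V$. The bound of Ref. 2 involves its least positive eigenvalue $\sigma^+[H]$, and so presupposes that $H\neq0$. Let the columns of $Z$ be an orthonormal basis of $V$, and set

$$m\triangleq l\,\sigma^+[H],\qquad M\triangleq L\max_j\|Z^TA_j^TA_jZ\|.\tag{17}$$

Then, for all $d\in V$, $z\in\mathbb R^n$ and $j$,

$$\langle d,\nabla^2f_{\hat\mu}(z)d\rangle\ge m\|d\|^2,\qquad\langle d,\nabla^2f^j(z)d\rangle\le M\|d\|^2.\tag{18}$$

**Theorem 5.1:** (Theorem 5.1 of Ref. 2) *Suppose that Hypothesis 5.1 holds, that $H\ne0$, and that the constants (17) satisfy $m\le\gamma\le M$. Then (a) for every $\hat x\in G$,*

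$$\limsup_{\substack{x\to\hat x,\ x\ne\hat x\\ x\in\hat x+V}}\ \min_{\lambda\in\mathbb R}\frac{\psi(x+\lambda h(x))-\hat\psi}{\psi(x)-\hat\psi}\le1-\frac mM.\tag{19}$$

*If $\{x_i\}$ is generated by Algorithm 2.1, then (b) $x_i\to\hat x$ for some $\hat x\in G$, and (c) either $x_i=\hat x$ for all large $i$, or*

$$\limsup_{i\to\infty}\frac{\psi(x_{i+1})-\hat\psi}{\psi(x_i)-\hat\psi}\le1-\frac mM.\tag{20}$$

**Proof:** Every point of $G$ minimizes $f_{\hat\mu}$, which by (18) is strictly convex on translates of $V$. Hence each translate of $V$ contains at most one point of $G$. In particular, the denominator in (19) is positive.

(a) By Proposition 5.1 and (18), Lemma 3.1 applies at every $x\in W$ with $\lambda=\gamma/M$, and Lemma 3.2 applies at $\hat x$ with $\Gamma=\gamma$. Combine (9) and (10), and let $\rho\uparrow m/\gamma$.

(b) Lemma 3.1 applies at every point if $M$ is replaced by $L\max_j\|A_j\|^2\ge M$. Thus (13) holds for some $\kappa>0$. By (6), the iterates lie in $x_0+R$, and hence in a compact set. As in Theorem 3.1(a), their accumulation points are stationary, and so belong to $G$. The iterates therefore eventually remain in $W$, and from then on in a single translate of $V$. That translate contains at most one point of $G$, so the sequence converges.

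(c) By the proof of (b), $x_i\in\hat x+V$ for large $i$. Since $h(\hat x)=0$, a sequence that reaches $\hat x$ stays there. Otherwise, (20) follows from (a). ∎

## 6. Conclusion

The linear convergence theorems of Wiest and Polak have been obtained, under their original hypotheses and with their original constants, from the identity (7) and two short lemmas. The technical estimates in the earlier proof are replaced by inequality (11). The step size rule enters the main theorem only through (13). Consequently, under Hypotheses 3.1 and 3.2, any iteration that achieves a fixed fraction $\kappa>0$ of the predicted decrease either reaches the solution or has convergence ratio at most $1-\kappa m/\Gamma$.
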